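# An Axiom System for Two-way Modal Mu-calculus on Finite Structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Modal mu-calculus with past modalities lacks the finite model property. We give explicit axioms for its validities on finite structures, over any finite set of actions. It is enough to add to Kozen's system the converse axiom $\chi\to[\alpha]\langle\bar\alpha\rangle\chi$ for regular programs extended with one operation, "repeat arbitrarily often". No rule is added. If some action differs from its converse, then no set of axioms in finitely many atoms, taken with its substitution instances, can do the same. This remains so when all validities of arbitrary two-way structures are granted. Finally, first-order logic with Park induction and our axioms is complete for the finitely valid sentences of guarded fixpoint logic over a finite relational vocabulary.

## 1 Introduction

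A data flow analysis runs on a finite graph and may follow edges in either direction [19]. Its natural logic is the two-way mu-calculus [24], interpreted on finite structures. For this logic finiteness matters. Write $\bar a$ for the converse of the action $a$. The formula

$$\nu Z.\,(\langle a\rangle Z\wedge\mu X.[\bar a]X),\tag{1}$$

which goes back to Streett [22], asks for an infinite path whose states all have a well-founded past. It holds in the natural numbers but has no finite model. Stirling [21] closes his account of tableaux with names by noting that the two-way logic had no complete proof system and that it lacks the finite model property. Together these remarks raise a question: which laws does finiteness add?

Formula (1) exploits an asymmetry: $a$ can be repeated indefinitely and $\bar a$ cannot. We show that this asymmetry explains every failure of the finite model property, provided that repetition may be nested. The set of actions is finite throughout.

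1. Kozen's system with converse axioms for such nested repetitions is sound and complete for finite validity (Theorem 11). Consequently, a formula has no finite model exactly when it forces some program to be executable whose converse is contradictory (Corollary 12).
2. If some action differs from its converse, every level of nesting adds strength. Moreover, with Kozen's rules there is no axiomatisation in finitely many atoms, and so no finite one (Theorem 14).
3. Over first-order logic with Park induction, the same axioms derive all finitely valid guarded fixpoint sentences in a finite relational vocabulary (Theorem 15).

The closest earlier work is Bojańczyk's decision procedure for finite satisfiability [5], extended to guarded logic in [3]. From it we take the idea that finite models correspond to tree models with bounded signatures, and that on regular trees boundedness can be tested along infinite paths. Our repetition operation is the stabilisation of regular cost functions [6, 7]. Reversing cycles to capture finiteness has a precedent in database theory [8].

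Section 2 defines the logic. Section 3 reviews proof systems and presents ours. Sections 4 and 5 prove completeness, Section 6 proves the negative results, and Section 7 treats guarded fixpoint logic.

## 2 Two-way Modal Mu-calculus

Let $\mathrm{Act}$ be a finite set of actions with an involution $a\mapsto\bar a$; we allow $\bar a=a$. Formulas are built from atoms using the Boolean connectives, $[a]$, $\langle a\rangle$, $\mu$ and $\nu$, with the usual positivity condition. The word *atom* covers both atomic propositions and free variables.

A *structure* is a labelled transition system over $\mathrm{Act}$ with an interpretation of the atoms. The set $\|\phi\|$ of states satisfying $\phi$ is defined as usual. A formula holds *throughout* a structure if every state satisfies it. In a general structure the transitions for $a$ and $\bar a$ are unrelated.

**Definition 1.** A structure is *two-way* if $s\xrightarrow{a}t$ exactly when $t\xrightarrow{\bar a}s$. A formula is *finitely valid* if it holds throughout every finite two-way structure.

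A *tree* is a structure in which each node is reached from the root by exactly one path. Its transitions lead from parents to children only. For a state $h$, the *unravelling* $T_h$ is the tree of finite paths from $h$, each carrying the atoms of its last state. Over general structures the logic has the finite model property [18, 23].

**Fact 1.** *Let $\chi$ be a formula and $\mathcal P$ a finite set of atoms. There is a formula $\theta$ with atoms in $\mathcal P$ such that, for each state $h$ of a finite structure, the following are equivalent:*

1. *$h\models\theta$;*
2. *$\chi$ is true at a state of some structure, and that state is $\mathcal P$-bisimilar to $h$;*
3. *the same holds with a finite structure.*

Take for $\theta$ the uniform interpolant of $\chi$ over $\mathcal P$ [9]. If $\delta$ is the characteristic formula of $h$ over $\mathcal P$ [20], each of the three statements says that $\chi\wedge\delta$ is satisfiable.

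*Cost monadic logic* is monadic second-order logic on finite words with extra formulas $|X|\le N$, which must occur positively. A sentence defines a function $g:\Sigma^+\to\mathbb N\cup\{\infty\}$, giving the least $N$ that makes it true. An *S-regular expression* $E$ is a regular expression with a further unary operation $\#$. The language $E[n]$ is obtained by reading every $F^\#$ as $F^nF^*$. It shrinks as $n$ grows.

**Fact 2** (Colcombet [7]). *If $g$ is definable in cost monadic logic, there is an S-regular expression $E$, with every $E[n]\subseteq\Sigma^+$, such that for all $W\subseteq\Sigma^+$: $g$ has a finite bound on $W$ iff $W\cap E[n]=\emptyset$ for some $n$.*

The expression can be read off as follows. By [7, Section 4], $g$ is recognised by a stabilisation monoid $M$ with an ideal $J$. Let $E_{s,0}$ be the union of the letters of value $s$. Let $E_{s,j+1}$ be the union of $E_{s,j}$, of all $E_{t,j}E_{u,j}$ with $tu=s$, of $E_{s,j}E_{s,j}^*$ if $s$ is idempotent, and of all $E_{e,j}E_{e,j}^\#$ with $e^\#=s$. Put $E=\bigcup_{s\in J}E_{s,3|M|}$. A word with an $n$-computation of height at most $3|M|$ and value in $J$ belongs to $E[n]$. Each word in $E[n]$ has an $n$-over-computation of that kind. Both notions define $g$ up to boundedness, by [7, Theorems 3.3 and 3.4].

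## 3 Proof Systems

Kozen's system $\mathsf{Koz}$ [17] consists of the first three lines of Figure 1. Walukiewicz proved that it derives every formula true in all structures [25]. Kozen's infinitary rule [18] and the tableaux with names of [15, 21] are alternatives.

For the two-way logic there are infinitary systems [2], non-wellfounded and cyclic systems [1, 16], and Kozen-style axioms for certain flat fragments [12]. All are sound for infinite two-way structures, so none refutes (1). The decision procedures of [3, 5] do recognise that (1) has no finite model, but they do not isolate a law of finite structures.

An *extension* of $\mathsf{Koz}$ is obtained by adding axioms. The rules preserve truth throughout any given structure. Walukiewicz's theorem gives a converse, which lets us replace formal derivations by arguments about finite structures that need not be two-way.

**Proposition 3.** *Let $\Gamma$ be a finite set of theorems of an extension of $\mathsf{Koz}$. Suppose that $\gamma$ holds throughout every finite structure throughout which $\Gamma$ holds. Then $\gamma$ is a theorem of that extension.*

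*Proof.* The formula $\xi=\nu Z.(\bigwedge\Gamma\wedge\bigwedge_a[a]Z)$ is a theorem, by necessitation and induction. Restricting to reachable states shows that $\xi\to\gamma$ holds throughout every finite structure. By the finite model property and [25] it is provable in $\mathsf{Koz}$. ∎

**Definition 2.** *Programs* are given by

$$\alpha::=a\mid\chi?\mid\alpha;\alpha\mid\alpha\cup\alpha\mid\alpha^*\mid\alpha^\#,$$

where the *test* $\chi$ is any formula. Their modalities are abbreviations:

$$\begin{aligned}
\langle\chi?\rangle\phi&=\chi\wedge\phi, &\langle\alpha;\beta\rangle\phi&=\langle\alpha\rangle\langle\beta\rangle\phi,\\
\langle\alpha\cup\beta\rangle\phi&=\langle\alpha\rangle\phi\vee\langle\beta\rangle\phi, &\langle\alpha^*\rangle\phi&=\mu Y.(\phi\vee\langle\alpha\rangle Y),\\
\langle\alpha^\#\rangle\phi&=\nu Y.(\langle\alpha^*\rangle\phi\wedge\langle\alpha\rangle Y), &[\alpha]\phi&=\neg\langle\alpha\rangle\neg\phi.
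\end{aligned}$$

The *converse* $\bar\alpha$ reverses all compositions and replaces each $a$ by $\bar a$, leaving tests unchanged. The *height* of $\alpha$ is its nesting depth of $\#$, where tests have height $0$.

$$\begin{array}{c}
\text{the modal logic K for each action}\\[4pt]
\phi(\mu X.\phi(X))\to\mu X.\phi(X)\\[4pt]
\text{from }\ \phi(\psi)\to\psi\ \text{ infer }\ \mu X.\phi(X)\to\psi\\[4pt]
\chi\to[\alpha]\langle\bar\alpha\rangle\chi\quad\text{for every program }\alpha
\end{array}$$

*Figure 1: The system $\mathsf{Fin}$.*

The formulas in the last line are the *converse axioms*, and the height of one is the height of its $\alpha$. Theorems of $\mathsf{Fin}$ are closed under substitution.

In a finite structure a program denotes a relation $R_\alpha$. The regular operations have their usual meaning, and $s\,R_{\alpha^\#}\,t$ means that $s\,R_\alpha^*\,u\,R_\alpha^+\,u\,R_\alpha^*\,t$ for some $u$. Let $\alpha[n]$ be obtained by replacing each $\beta^\#$ with $\beta^n;\beta^*$.

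**Proposition 4.** *Let $H$ be a finite structure.*

1. *$s\models\langle\alpha\rangle\phi$ iff $s\,R_\alpha\,t$ for some $t\models\phi$.*
2. *$R_\alpha=R_{\alpha[n]}$ for all $n\ge|H|$.*
3. *If $H$ is two-way, $R_{\bar\alpha}$ is the inverse of $R_\alpha$.*

*Proof.* Use induction on $\alpha$; only $\#$ needs comment. The formula $\langle\alpha^\#\rangle\phi$ asserts that there is an infinite $R_\alpha$-path along which $\phi$ remains $R_\alpha$-reachable. Such a path repeats a state, and conversely a cycle on the way to $\phi$ yields such a path. Likewise a path of at least $|H|$ steps contains a cycle, and a cycle can be repeated. For (3), the definition of $R_{\alpha^\#}$ is symmetric. ∎

So every theorem of $\mathsf{Fin}$ is finitely valid. As an example, (1) implies $\langle a^\#\rangle\mu X.[\bar a]X$, which contradicts the instance $[a^\#]\langle\bar a^\#\rangle\mathtt{tt}$.

With a converse axiom $A$, say $\chi\to[\alpha]\langle\bar\alpha\rangle\chi$, we associate the program $\beta_A=\chi?;\alpha;(\neg\langle\bar\alpha\rangle\chi)?$ of the same height. In every structure,

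$$\langle\beta_A\rangle\mathtt{tt}\text{ is equivalent to }\neg A,\qquad\langle\overline{\beta_A}\rangle\mathtt{tt}\text{ is false.}\tag{2}$$

## 4 Bounded Annotations

Fix $\phi$ in positive normal form: negation applies only to atoms of $\phi$, and bound variables are distinct from each other and from those atoms. "Subformula" means an occurrence of a subformula. The *body* of $X$ is the formula $\psi$ in $\mu X.\psi$ or $\nu X.\psi$.

For $N\ge1$ define $\|\psi\|_N$ like $\|\psi\|$, with two changes.

- A least fixpoint is replaced by the $N$th iterate of its body, starting from $\emptyset$.
- The formula $[a]\psi$ at $s$ requires $\psi$ at every $t$ with $s\xrightarrow{a}t$ or $t\xrightarrow{\bar a}s$.

Thus in a tree diamonds see only children, while boxes also see the parent. The set $\|\psi\|_N$ grows with $N$. In a two-way structure it is contained in $\|\psi\|$.

We certify membership in $\|\phi\|_N$ by a form of the signatures of [23]. A *move* goes from a subformula to an immediate subformula, or from an occurrence of a bound variable to its body. A *register* is a pair $(\psi,X)$, where $X$ is a $\mu$-variable whose body contains or equals $\psi$. Let $m$ be the number of registers.

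An *entry* $(\Gamma,r)$ consists of a set of subformulas and a map from registers to $\mathbb N$. The entry $(\Gamma',r')$ *continues* $(\Gamma,r)$ along the move from $\psi$ to $\psi'$ if $\psi'\in\Gamma'$ and

$$r'(\psi',X)\le r(\psi,X)$$

whenever both arguments are registers, with strict inequality if $\psi$ is an occurrence of $X$. A pair of entries $(e,e')$ is *$a$-compatible* if $e'$ continues $e$ along the move from each $[a]\psi$ in $e$, and $e$ continues $e'$ along the move from each $[\bar a]\psi$ in $e'$. This is the same as $(e',e)$ being $\bar a$-compatible.

**Definition 3.** An *annotation* gives each state $s$ an entry $e_s=(\Gamma_s,r_s)$. The pair $(e_s,e_t)$ must be $a$-compatible whenever $s\xrightarrow{a}t$. For each $\psi\in\Gamma_s$ we also require:

1. if $\psi$ is a constant, an atom of $\phi$ or a negated atom, it is true at $s$;
2. if $\psi$ is a disjunction, $e_s$ continues itself along some move from $\psi$;
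3. if $\psi$ is a conjunction, a fixpoint formula or a bound variable, $e_s$ continues itself along every move from $\psi$;
4. if $\psi=\langle a\rangle\psi'$, some $e_t$ with $s\xrightarrow{a}t$ continues $e_s$ along the move from $\psi$.

The annotation is *bounded* if it uses finitely many numbers.

**Proposition 5.**

1. *For every structure and every $N$, some bounded annotation has $\phi\in\Gamma_s$ for all $s\in\|\phi\|_N$.*
2. *If all numbers in an annotation are below $N$ and $\phi\in\Gamma_s$, then $s\in\|\phi\|_N$.*

*Proof.* (1) Let $X_1,\dots,X_d$ be the $\mu$-variables whose bodies contain $\psi$, outermost first. A vector $c\in\{0,\dots,N\}^d$ interprets the variables whose bodies contain $\psi$, from the outside in. It interprets $X_i$ as the $c_i$th iterate of its body, and a $\nu$-variable as the greatest fixpoint of its body, both under $\|\cdot\|_N$.

Put $\psi$ in $\Gamma_s$ if $s\in\|\psi\|_N$ for some $c$. Take the lexicographically least such $c$, and let $r_s(\psi,X_i)$ have the digits $c_1\dots c_i$ in base $N+1$. Unused registers get $0$.

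For each required move, with disjuncts and diamond witnesses suitably chosen, the following vector makes the target true:

- $c$, for a Boolean, modal or $\nu$-formula;
- $c$ followed by $N-1$, for a $\mu$-formula;
- the relevant prefix of $c$, for a $\nu$-variable;
- $(c_1,\dots,c_{i-1},c_i-1)$, for $X_i$.

The least vector of the target is no greater, which gives the inequalities.

(2) Fix witnesses for clauses 2 and 4. A *play* is a sequence of pairs $(s,\psi)$ with $\psi\in\Gamma_s$ that follows the required moves, including those for boxes. An *exit* of $(s,\psi)$ is a pair $(t,Y)$ reached from it by a play inside $\psi$, where $Y$ is bound in $\phi$ outside $\psi$. We show by induction on $\psi$ that $s\in\|\psi\|_N$ under any interpretation that makes $Y$ true at $t$ for all exits $(t,Y)$.

Only a fixpoint formula $\psi$, with variable $X$ and body $\chi$, needs an argument. Let $D$ be the set of $t$ such that $(t,\chi)$ is reached from $(s,\psi)$ inside $\psi$. Then $s\in D$. For $t\in D$, an exit of $(t,\chi)$ is either an exit of $(s,\psi)$ or a pair $(u,X)$ with $u\in D$.

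If $X$ is a $\nu$-variable, the induction hypothesis makes $D$ a post-fixed point. If $X$ is a $\mu$-variable, these exits also satisfy $r_u(\chi,X)<r_t(\chi,X)$. By induction on $j$, each $t\in D$ with $r_t(\chi,X)<j$ then lies in the $j$th iterate. ∎

Definition 3 only compares numbers, so we can forget their values. The *shape* of an entry consists of its set of subformulas and the total preorder it induces on registers. The shape of a pair of entries consists of both sets and the total preorder on two disjoint copies of the registers. There are finitely many shapes.

**Definition 4.** A *sketch* on a tree gives each node a shape and each edge a pair shape that restricts to the shapes of its ends, subject to the conditions of Definition 3. A *thread* along a path chooses one register at each node so that, according to the edge shapes, the choices never decrease (a *rising* thread) or never increase (a *falling* thread). The *cost* of a sketch is the supremum of the numbers of strict steps in its threads.

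The shapes of a bounded annotation form a sketch of finite cost. We need a uniform converse. Conditions on monotone threads are familiar from temporal logics with integer constraints [10].

**Proposition 6.** *For every $B$ there is an $N$ such that each sketch of cost at most $B$ comes from an annotation with all numbers below $N$.*

*Proof.* We first assign values $v(p)\in(0,1)$ to the registers at all nodes. Add two sentinels at each node, with values $0$ and $1$. For a register $p$ at a node, let $\mathrm{up}(p)$ and $\mathrm{down}(p)$ be the greatest numbers of strict steps in rising and falling threads starting at $p$. Put $\mathrm{up}(0)=\mathrm{down}(1)=B+1$.

At the root, space the values evenly. At a child, a register equal to one of the parent inherits its value. The others fall into gaps between consecutive values of the parent, and we space them evenly within each gap. This cuts a gap into at most $m+1$ equal parts. We claim that for $p<q$ at the same node,

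$$v(q)-v(p)\ge(m+1)^{\mathrm{up}(p)+\mathrm{down}(q)-2B-2}.$$

At the root the exponent is $0$ for the pair of sentinels and negative otherwise, so the claim holds.

At a child, let $x$ be a greatest element at the parent with $x\le p$, and $y$ a least one with $q\le y$. Then $\mathrm{up}(p)\le\mathrm{up}(x)$, strictly if $x<p$. Similarly $\mathrm{down}(q)\le\mathrm{down}(y)$, strictly if $q<y$. If neither $x<p$ nor $q<y$, the claim is inherited. Otherwise the exponent drops by at least one. The interval from $v(p)$ to $v(q)$ contains a whole part of every gap between $v(x)$ and $v(y)$, so its length is at least $(v(y)-v(x))/(m+1)$. This proves the claim.

Hence distinct values at the same or adjacent nodes differ by at least $1/N$, where $N=(m+1)^{2B+3}$. The numbers $\lfloor Nv(p)\rfloor$ realise the sketch. ∎

An *$h$-tree* is a tree whose root is bisimilar to the state $h$ with respect to the atoms of $\phi$. The *profile* $\pi(h)$ is the set of root shapes of sketches of finite cost on $h$-trees.

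**Proposition 7.** *For each shape $o$ there is a formula $\theta_o$, in the atoms of $\phi$, such that in every finite structure $h\models\theta_o$ iff $o\in\pi(h)$.*

*Proof.* Use fresh atoms to label states with pair shapes. The second half of a label is the state's own shape, and the whole label describes its incoming transitions. Let $\chi_o$ say that the current state has shape $o$ and that the following hold at all reachable states.

- There is exactly one label, and its second half is the first half of each successor's label.
- The conditions of Definition 3 are met.
- No infinite path carries a thread with infinitely many strict steps.

The first two are modal conditions. The third excludes the paths accepted by a Büchi automaton, so it is expressible in the mu-calculus. Let $\theta_o$ be given by Fact 1 for $\chi_o$ and the atoms of $\phi$.

An $h$-tree with a sketch of finite cost and root shape $o$ can be labelled so that its root satisfies $\chi_o$. Conversely, suppose $\chi_o$ holds at a state bisimilar to $h$ in a finite structure $H'$. Its unravelling is an $h$-tree with a sketch. A thread with more than $m|H'|$ strict steps would have two that end at the same state and register. The segment between them could be repeated for ever. So the cost is finite. ∎

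Let $\phi^b$ be the disjunction of the $\theta_o$ for which $o$ contains $\phi$. By Proposition 5(1), for a state $h$ of a finite structure,

$$\text{if the root of }T_h\text{ is in }\|\phi\|_N\text{ for some }N,\text{ then }h\models\phi^b.\tag{3}$$

**Proposition 8.** *If $\phi^b$ is true at a state of a finite structure, then $\phi$ has a finite two-way model.*

*Proof.* By Propositions 6 and 7, some tree has a bounded annotation with $\phi$ at the root. Identify nodes that have the same entry and agree on the atoms of $\phi$. Put an $a$-transition between two of these finitely many classes whenever their entries are $a$-compatible. This structure is two-way and contains the image of every edge of the tree, so the entries annotate it. Apply Proposition 5(2). ∎

## 5 Completeness

The formula $\phi^b$ concerns the root of a tree. A node deep in an unravelling also has a long past, and the stage at which it satisfies $\phi$, if there is one, might grow with its depth. A single converse axiom prevents this.

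**Proposition 9.** *For each $\phi$ there is a converse axiom $A_\phi$ with the following property. If $A_\phi$ holds throughout a finite structure $H$, then there is an $N$ such that, in every unravelling $T_h$ of $H$, each node whose last state satisfies $\phi^b$ belongs to $\|\phi\|_N$.*

*Proof.* Let $\Sigma$ consist of the triples $(\pi,a,\pi')$, where $\pi,\pi'$ are sets of shapes. The *word* of a path $h_0\xrightarrow{a_1}\cdots\xrightarrow{a_n}h_n$, with $n\ge1$, is

$$(\pi_0,a_1,\pi_1)\cdots(\pi_{n-1},a_n,\pi_n),\tag{4}$$

where $\pi_i=\pi(h_i)$. The *mirror* of a word reverses it and changes each $(\pi,a,\pi')$ to $(\pi',\bar a,\pi)$.

Consider any word of the form (4) in which some shape in $\pi_n$ contains $\phi$. A *run* on it chooses shapes $o_i\in\pi_i$, with $\phi$ in $o_n$, and $a_i$-compatible pair shapes with halves $o_{i-1}$ and $o_i$. The cost of a run is defined by threads, as before. Let $g(w)$ be the least cost of a run on $w$, or $\infty$ if there is none. On all other words let $g$ be $0$.

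The function $g$ is definable in cost monadic logic: there is a run such that, for every thread, the set of its strict steps has size at most $N$. Take $E$ from Fact 2. Let $\theta_\pi$ be the Boolean combination of the $\theta_o$ stating that the profile is $\pi$. Turn $E$ into a program $\alpha$ by replacing each letter $(\pi,a,\pi')$ with $\theta_\pi?;a;\theta_{\pi'}?$ and the empty set with $\mathtt{ff}?$. Let $A_\phi$ be $\mathtt{tt}\to[\alpha]\langle\bar\alpha\rangle\mathtt{tt}$.

Suppose $A_\phi$ holds throughout the finite structure $H$. Let $W$ be the set of words of paths in $H$, and $\overline W$ the set of their mirrors. By Proposition 4(2), for all $n\ge|H|$,

$$R_\alpha=\emptyset\iff W\cap E[n]=\emptyset,\qquad R_{\bar\alpha}=\emptyset\iff\overline W\cap E[n]=\emptyset.\tag{5}$$

For each $h\in H$ and $o\in\pi(h)$, fix an $h$-tree $T(h,o)$ with a sketch of finite cost and root shape $o$. There are finitely many of them, so their costs have a bound $K$.

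*First, $g$ is at most $K$ on $\overline W$.* Take a path $h_n\xrightarrow{\bar a_n}\cdots\xrightarrow{\bar a_1}h_0$ and a shape $o\in\pi(h_n)$ that contains $\phi$. (If there is none, $g$ is $0$ on the mirror.) Lift the path to $T(h_n,o)$ by bisimilarity. A sketch restricts to a sketch on any subtree, because diamonds are witnessed by children. So the shape at the node corresponding to $h_i$ belongs to $\pi(h_i)$. Read backwards, the lifted path is a run on the mirror word. Reversal only exchanges rising and falling threads, so its cost is at most $K$.

By Fact 2 and (5), $R_{\bar\alpha}$ is empty. By $A_\phi$ and Proposition 4(1), $R_\alpha$ is empty too. Using (5) and Fact 2 again, *$g$ has a finite bound $B$ on $W$.*

Now let $v$ be a node $h_0\xrightarrow{a_1}\cdots\xrightarrow{a_n}h_n$ of $T_{h_0}$ with $h_n\models\phi^b$. Choose a run $o_0,\dots,o_n$ of cost at most $B$ on its word. If $n=0$, just choose $o_0\in\pi(h_0)$ containing $\phi$. Take disjoint copies of the trees $T(h_i,o_i)$, with roots $u_i$. Add edges $u_{i-1}\xrightarrow{a_i}u_i$ carrying the pair shapes of the run.

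The result is a tree with a sketch, and each $u_i$ is still bisimilar to $h_i$. A path follows the new edges for a while and then stays in one copy, so the cost is at most $B+K$. By Propositions 6 and 5(2), $u_n\in\|\phi\|_N$ for an $N$ independent of $v$.

Finally, relate a node of this tree to a node of $T_{h_0}$ if their paths from the roots have the same actions and pass through pairwise bisimilar nodes. This is a bisimulation for both the child and the parent relations, so it preserves $\|\phi\|_N$. It relates $u_n$ to $v$. ∎

**Proposition 10.** *For every $\phi$ in positive normal form, $\mathsf{Fin}$ proves $\phi\to\phi^b$.*

*Proof.* Use induction on $\phi$, treating free variables as atoms. By Proposition 3 we may argue in a finite structure $H$ throughout which finitely many chosen theorems hold. For $D\subseteq H$, let $\widehat D$ be the set of nodes of an unravelling whose last state is in $D$.

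*Literals and constants* are covered by (3).

*Boolean and modal formulas.* Assume $\psi\to\psi^b$ and $A_\psi$ for each immediate subformula $\psi$. By Proposition 9 there is an $N$ with $\widehat{\|\psi\|}\subseteq\|\psi\|_N$ for each of them. The root of $T_h$ has no parent. So $h\models\phi$ implies that the root is in $\|\phi\|_N$, and (3) applies.

*The case $\phi=\nu X.\psi$.* Assume $\psi\to\psi^b$ and $A_\psi$ with $\phi$ substituted for $X$. Interpret $X$ in $H$ as $D=\|\phi\|$. Then $A_\psi$ holds throughout, and $D=\|\psi\|\subseteq\|\psi^b\|$. Proposition 9 gives an $N$ such that $\widehat D\subseteq\|\psi\|_N$ when $X$ denotes $\widehat D$. So $\widehat D$ is a post-fixed point, and $\widehat D\subseteq\|\phi\|_N$. By (3), $D\subseteq\|\phi^b\|$.

*The case $\phi=\mu X.\psi$.* Assume $A_\phi$. Also assume $\psi\to\psi^b$ and $A_\psi$ with $\phi^b$ substituted for $X$. Interpret $X$ as $D=\|\phi^b\|$, and suppose $h\models\psi$. Apply Proposition 9 to both $\phi$ and $\psi$. For large $N$ we have $\widehat D\subseteq\|\phi\|_N$, and the root of $T_h$ is in $\|\psi\|_N$ when $X$ denotes $\widehat D$. By monotonicity the root is in $\|\phi\|_{N+1}$, so $h\models\phi^b$.

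Thus $\psi(\phi^b)\to\phi^b$ is a theorem, and the induction rule gives $\phi\to\phi^b$. ∎

**Theorem 11.** *A formula is finitely valid iff it is provable in $\mathsf{Fin}$.*

*Proof.* Soundness was shown in Section 3. Let $\gamma$ be finitely valid and let $\phi$ be the positive normal form of $\neg\gamma$. By Proposition 8, $\neg\phi^b$ holds throughout every finite structure. So $\gamma$ holds throughout every finite structure throughout which $\phi\to\phi^b$ holds. Apply Propositions 10 and 3. ∎

The theorem yields a description, with no reference to proofs, of the formulas without finite models.

**Corollary 12.** *A formula $\phi$ has no finite two-way model iff there is a program $\alpha$ such that $\phi\to\langle\alpha\rangle\mathtt{tt}$ and $\neg\langle\bar\alpha\rangle\mathtt{tt}$ hold throughout all structures.*

*Proof.* The condition is sufficient by Proposition 4. Conversely, let $A_1,\dots,A_n$ be the converse axioms in a proof of $\neg\phi$. In any structure, some $A_i$ fails at a state reachable from any given state satisfying $\phi$. By (2) we can take

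$$\alpha=\Big(\bigcup_a a\Big)^*;(\beta_{A_1}\cup\dots\cup\beta_{A_n}),$$

reading an empty union as $\mathtt{ff}?$. ∎

## 6 Limits on Axiom Systems

Formula (1), with any program of height $0$ in place of $a$, is refuted by an axiom of height $1$. One might therefore hope that height $1$ suffices, or that a different choice of axioms would be finite. Both hopes fail.

In this section assume that some action has $\bar a\ne a$. A directed graph is viewed as a two-way structure: $a$ follows the edges, $\bar a$ goes against them, and the other actions have no transitions.

**Definition 5.** A finite directed graph is *$k$-ranked* if its vertices can be given ranks in $\{0,\dots,k\}$ so that every closed walk of positive length visits exactly one vertex of its greatest rank, and that rank is positive.

This is a form of Eggan's cycle rank [11]. It is inherited by subgraphs, and every graph with at most $k$ vertices is $k$-ranked.

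**Proposition 13.** *Let $F$ be a finite graph labelled with atoms, and let $\beta$ be a program of height at most $k$ with atomic tests. Suppose $s\,R_\beta\,t$ in $F$. Then there are a $k$-ranked graph $G$ and a homomorphism $G\to F$ such that, with labels pulled back, $s'\,R_\beta\,t'$ in $G$ for vertices $s',t'$ that map to $s,t$ and lie on no cycle.*

*Proof.* Call $(G,s',t')$ a *witness*, and use induction on $\beta$. For a test take one vertex with no edge. For $a$ or $\bar a$ take two vertices and one edge. Union is immediate.

To *chain* witnesses, take disjoint copies and identify the end of each with the start of the next. The empty chain is a single vertex. Every simple cycle in a chain lies in one piece. So the identified vertices lie on no cycle, and every closed walk lies in one piece. Giving the identified vertices rank $0$ handles composition and star.

For $\beta^\#$, suppose $s\,R_\beta^*\,u\,R_\beta^+\,u\,R_\beta^*\,t$. Chaining gives $(k-1)$-ranked witnesses $W_1,W,W_2$ for the three segments. If the ends of $W$ coincide, chain these three.

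Otherwise form $W^\circ$ by identifying the ends of a copy of $W$ into a vertex $z$, which serves as both its start and its end. Chain $W_1,W,W^\circ,W,W_2$ and give $z$ rank $k$. A closed walk through $z$ has $z$ as its only vertex of rank $k$. A closed walk avoiding $z$ is a closed walk of one of the original pieces. The ends of the chain differ from $z$ and lie on no cycle. ∎

**Theorem 14.** *Assume $\bar a\neq a$ for some action $a$. For each $k\ge0$ there is a converse axiom of height $k+1$ that is not derivable in $\mathsf{Koz}$ from all of the following together:*

1. *the formulas that hold throughout all two-way structures;*
2. *the converse axioms of height at most $k$;*
3. *the substitution instances of finitely valid formulas with $l$ atoms, where $2^l\le k$.*

*Hence no set of axioms in finitely many atoms, closed under substitution and added to $\mathsf{Koz}$, axiomatises finite validity.*

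*Proof.* We build a two-way structure $M$ throughout which all the listed formulas hold, but in which an axiom of height $k+1$ fails.

Use colours $1,\dots,k+1$, marked by atoms $P_1,\dots,P_{k+1}$; other atoms are false. Let $G_0,G_1,\dots$ list the nonempty vertex-coloured $k$-ranked graphs, each isomorphism type occurring infinitely often. Let $M$ be their disjoint union, with an extra edge from every vertex of $G_i$ to every vertex of $G_j$ when $i<j$. Call $G_j$ *level* $j$.

*Step 1: under any interpretation of the atoms in $M$, each formula agrees on all sufficiently high levels with a Boolean combination of its atoms.*

For any set $X$, the set $\langle a\rangle X$ is all of $M$ or meets only finitely many levels. The set $\langle\bar a\rangle X$ is empty or includes all high levels. Every formula is equivalent to one in which a modality separates each bound occurrence from its binder [17, 25]. Unfolding turns that into a Boolean combination of its atoms and of diamond formulas, which proves the step.

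In particular, with our interpretation, the truth of a formula on high levels depends only on colour.

*Step 2: suppose that $\beta$ has height at most $k$, or that two colours agree on all its tests on high levels. If $\langle\beta\rangle\mathtt{tt}$ is true somewhere in $M$, so is $\langle\bar\beta\rangle\mathtt{tt}$.*

Treat the tests as atoms. Both formulas are then built from atoms and $\mathtt{tt}$ by $\wedge$, $\vee$, diamonds and fixpoints. So their truth is preserved by homomorphisms that preserve the tests.

Choose $n$ so that the tests depend only on colour from level $n$ on. Let $F$ be the finite quotient of $M$ that identifies vertices of the same colour on these levels. Call the $k+1$ resulting vertices *high* and the others *low*. No edge leads from a high vertex to a low one. The formula $\langle\beta\rangle\mathtt{tt}$ is true somewhere in $F$, so $R_\beta$ is nonempty there.

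It is enough to map a finite graph with nonempty $R_\beta$ homomorphically into $M$, preserving the tests. For by Proposition 4 that graph satisfies $\langle\bar\beta\rangle\mathtt{tt}$ somewhere.

If $\beta$ has height at most $k$, take $G\to F$ from Proposition 13. The part of $G$ over the high vertices, if nonempty, is isomorphic as a coloured graph to some $G_j$ with $j\ge n$. Send it there, and send the remaining vertices to their low images. Edges are preserved because every low vertex has an edge to every vertex of $G_j$.

If two colours agree on the tests, use $F$ itself. Merge the two corresponding high vertices, keeping one of their colours. The high part now has $k$ vertices, so it too is some $G_j$ with $j\ge n$.

*Step 3: the listed formulas hold throughout $M$.*

Those in item 1 do because $M$ is two-way. For item 2, apply Step 2 to $\beta_A$ and use (2).

For item 3, let $\theta$ be finitely valid with atoms $Q_1,\dots,Q_l$, and substitute $\xi_i$ for $Q_i$. By Theorem 11, $\theta$ has a proof in $\mathsf{Fin}$. We may assume that the proof uses no other atoms, by substituting $\mathtt{ff}$ for them. Since $2^l<k+1$, two colours agree on all the $\xi_i$ on high levels. By Step 1 they agree, on high levels, on the tests of $\beta_A$ for each converse axiom $A$ of the substituted proof. By Step 2 and (2) these axioms hold throughout $M$, and hence so does the conclusion.

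*Step 4: an axiom of height $k+1$ fails.*

For sets $C$ of colours define $\eta_\emptyset=\mathtt{tt}?$ and otherwise $\eta_C=\delta_C^\#$. Here $\delta_C$ is the composition, over $c\in C$ in increasing order, of

$$\eta_{C\setminus\{c\}};\,a;\,P_c?.$$

The height of $\eta_C$ is $|C|$. Every vertex of $M$ has a successor of every colour, so by induction $\langle\eta_C\rangle\mathtt{tt}$ holds throughout $M$. We show that $Y=\|\langle\bar\eta_C\rangle\mathtt{tt}\|$ is empty when $C$ contains all colours. Then $[\eta_C]\langle\bar\eta_C\rangle\mathtt{tt}$ fails.

Let $M_{>j}$ be the union of the levels above $j$. For a program $\zeta$ built from $\bar a$, $\mathtt{tt}?$ and colour tests, and for $X\subseteq G_j\cup M_{>j}$,

$$\langle\zeta\rangle^MX\subseteq M_{>j}\cup\langle\zeta\rangle^{G_j}(X\cap G_j).$$

This follows by induction on $\zeta$. For star, the right side is a pre-fixed point. For $\#$, the left side lies within $G_j\cup M_{>j}$ by the star case, and its intersection with $G_j$ is a post-fixed point in $G_j$. The other cases are immediate.

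Suppose $j$ is the least level that meets $Y$. Since $Y\subseteq\langle\bar\delta_C\rangle Y$, every vertex of $Y\cap G_j$ has an $R_{\bar\delta_C}$-successor in $Y\cap G_j$, computed within $G_j$. So this relation has a cycle, and $R_{\eta_C}$ is nonempty in $G_j$.

Fix a ranking of $G_j$. We claim, for every set $D$ of colours, that $s\,R_{\eta_D}\,t$ gives a walk from $s$ to $t$ whose vertices after the first have colours in $D$. If $D\ne\emptyset$, we claim further that one of those vertices has rank at least $|D|$.

For $D=\emptyset$ take the empty walk. Otherwise expand the steps of $s\,R_{\delta_D}^*\,u\,R_{\delta_D}^+\,u\,R_{\delta_D}^*\,t$ by the induction hypothesis. The middle segment is a closed walk of positive length, coloured from $D$. Let $v$ be its vertex of greatest rank, and $c$ the colour of $v$. The rank of $v$ is positive, which settles $|D|=1$. If $|D|>1$, the segment includes an expansion of $\eta_{D\setminus\{c\}}$. That contains a vertex of rank at least $|D|-1$ whose colour is not $c$. So $v$ has rank at least $|D|$.

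Taking $D=C$ gives a vertex of rank at least $k+1$, a contradiction. ∎

## 7 Guarded Fixpoint Logic

Fix a finite vocabulary of relation symbols of positive arity, with equality. Fixpoint logic adds to first-order logic the formulas $[\mu X\mathbf z.\psi](\mathbf y)$. Here $X$ is positive in $\psi$, and $\mathbf z$ is a tuple of distinct variables that includes the free first-order variables of $\psi$. A formula is *guarded* [14] if each quantification has the form $\exists\mathbf y(A\wedge\psi)$, where $A$ is an equality or an atomic formula of the vocabulary containing $\mathbf y$ and all free first-order variables of $\psi$.

Let $\mathsf{Park}$ be a Hilbert calculus for first-order logic with equality, applied to all fixpoint formulas, together with the fixpoint axiom and induction rule of Figure 1. Its proofs may contain unguarded formulas.

We use the passage between guarded and modal logic developed in [13]. Fix $k\ge1$ at least as large as every arity in the vocabulary, and let $\mathbf x=x_1,\dots,x_k$. A $k$-tuple is *guarded* if its entries are all equal or all occur in one atomic fact. Let the first-order formula $G(\mathbf x)$ say so.

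A relational structure $\mathfrak A$ determines a two-way structure $S(\mathfrak A)$. Its states are the guarded $k$-tuples, and its atoms are the atomic formulas in $\mathbf x$. Its actions are the relations $\rho\subseteq\{1,\dots,k\}^2$, with $\bar\rho=\rho^{-1}$. There is a transition $s\xrightarrow{\rho}t$ iff $s_i=t_j$ for all $(i,j)\in\rho$.

A modal formula $\theta$ has a translation $\theta^\circ(\mathbf x)$. It keeps atomic formulas and Boolean connectives, sends a variable $Z$ to $Z(\mathbf x)$, and has

$$(\langle\rho\rangle\theta)^\circ=\exists\mathbf y\Big(G(\mathbf y)\wedge\bigwedge_{(i,j)\in\rho}x_i=y_j\wedge\theta^\circ(\mathbf y)\Big),\qquad(\mu Z.\theta)^\circ=[\mu Z\mathbf x.\,G\wedge\theta^\circ](\mathbf x).$$

Boxes and greatest fixpoints are treated by duality. The *guarded converse axioms* are the sentences $\forall\mathbf x(G\to A^\circ)$, for any such $k$ and any converse axiom $A$ over these atoms and actions.

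We need two published results. Guarded fixpoint formulas are invariant under guarded bisimulation [13]. A structure on which guarded bisimilarity has finite index is guarded bisimilar to a finite structure ([4]; see [3, Theorem 7]).

**Theorem 15.** *A guarded fixpoint sentence is true in all finite relational structures iff it is derivable in $\mathsf{Park}$ from the guarded converse axioms.*

*Proof.* Soundness follows from Proposition 4, applied to $S(\mathfrak A)$. For completeness let $\gamma$ be underivable, and choose $k$ so that its variables are among $\mathbf x$.

*Step 1: a modal form of $\gamma$.* For equally long tuples $\mathbf y,\mathbf z$ of variables from $\mathbf x$, let $\mathbf y\mapsto\mathbf z$ be the action that pairs the index of each $y_l$ with that of $z_l$. Define $\psi^\bullet$ by keeping atomic formulas and Boolean connectives, and putting

$$\begin{aligned}
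X(\mathbf y)^\bullet&=\langle\mathbf y\mapsto\mathbf z\rangle X,\\
([\mu X\mathbf z.\psi](\mathbf y))^\bullet&=\langle\mathbf y\mapsto\mathbf z\rangle\mu X.\psi^\bullet,\\
(\exists\mathbf y(A\wedge\psi))^\bullet&=\langle\mathbf w\mapsto\mathbf w\rangle(A\wedge\psi^\bullet).
\end{aligned}$$

Here $\mathbf z$ is the tuple in the binder of $X$, and $\mathbf w$ lists the free variables of the quantified formula.

We claim that $\mathsf{Park}$ proves $G\to(\psi\leftrightarrow\psi^{\bullet\circ})$ when each free $X$ is replaced by any formula $\xi(\mathbf z)$ on the left and by $G\wedge\xi(\mathbf z)$ on the right. Use induction on $\psi$. The variable case holds because any $k$-tuple formed from entries of a guarded tuple is guarded. The quantifier case holds because an assignment satisfying $A$ extends to a guarded tuple.

For a fixpoint let $L=[\mu X\mathbf z.\psi](\mathbf z)$ and $L'=(\mu X.\psi^\bullet)^\circ$. The hypothesis for $\xi=L$ makes $G\wedge L$ a pre-fixed point of the body of $L'$. So $L'\to L$ is provable.

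For the other direction, let $\xi(\mathbf z)$ say that $L'$ holds of every guarded tuple with these values in the positions $\mathbf z$. Then $G\wedge\xi\to L'$ is provable. The hypothesis, monotonicity and the fixpoint axiom give $G\wedge\psi(\xi)\to L'$. Only $\mathbf z$ is free in $\psi(\xi)$, so we obtain $\psi(\xi)\to\xi$, and hence $L\to\xi$. Thus $G\to(L\leftrightarrow L')$ is provable. The outer diamond is handled as in the variable case.

*Step 2: a finite modal model.* Let $\mathsf{Fin}_k$ extend $\mathsf{Fin}$ with the following axioms.

- (a) The true atoms form the atomic type of a $k$-tuple in some relational structure.
- (b) $R(x_{i_1},\dots,x_{i_r})\to[\rho]R(x_{j_1},\dots,x_{j_r})$ when all $(i_l,j_l)\in\rho$, where $R$ may be equality.
- (c) $\langle f^{-1}\rangle\mathtt{tt}$ for every function $f$ from $\{1,\dots,k\}$ to itself.
- (d) All $x_i$ are equal, or $\langle f\rangle R(x_1,\dots,x_r)$ holds for some $R$ and some $f:\{1,\dots,k\}\to\{1,\dots,r\}$.
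- (e) $\langle\rho\rangle\langle\rho'\rangle\chi\to\langle\rho''\rangle\chi$ when $\rho''\subseteq\rho;\rho'$.
- (f) $\chi\wedge\bigwedge_{(i,j)\in\rho}x_i=x_j\to\langle\rho\rangle\chi$.

Under the assumption $G$, their translations are instances of first-order validities. Other atoms can be removed from a proof by substitution. By induction on proofs, $G\to\theta^\circ$ is therefore derivable whenever $\mathsf{Fin}_k$ proves $\theta$. Since $\exists\mathbf x\,G$ is provable, Step 1 shows that $\mathsf{Fin}_k$ does not prove $\gamma^\bullet$.

Let $\varepsilon(s)=\{(i,j):s\models x_i=x_j\}$. A walk $s_0\xrightarrow{\rho_1}\cdots\xrightarrow{\rho_n}s_n$, with $n\ge0$, *links* the pairs in

$$\varepsilon(s_0);\rho_1;\varepsilon(s_1);\cdots;\rho_n;\varepsilon(s_n).$$

A finite automaton can compute this composite. By Kleene's theorem there is a program $\rho^\dagger$ of height $0$ that relates $s$ to $t$ iff some walk from $s$ to $t$ links all pairs of $\rho$.

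The system $\mathsf{Fin}_k$ proves $\langle\rho^\dagger\rangle\chi\leftrightarrow\langle\rho\rangle\chi$. To see this, use Proposition 3 with (a), with (e) for $\chi$, and with (f) for $\chi$ and all $\langle\rho'\rangle\chi$. One direction is an induction on the length of the walk, and the other uses a walk of length one. Hence $\gamma^\bullet$ is provably equivalent to the formula $\gamma^\dagger$ obtained by replacing each $\rho$ with $\rho^\dagger$.

So $\mathsf{Fin}$ does not prove that $\gamma^\dagger$ follows from the truth of (a)–(d) at all reachable states. By Theorem 11 there is a finite two-way structure $H$, throughout which (a)–(d) hold, with a state $h\not\models\gamma^\dagger$. Let $H^\dagger$ have the same states and atoms, with $R_{\rho^\dagger}$ as its $\rho$-transitions. Then $\gamma^\bullet$ fails at $h$ in $H^\dagger$.

*Step 3: a relational model.* For a node $v$ of the unravelling $T_h$ of $H$, let $s(v)$ be its last state. On pairs $(v,i)$ take the equivalence $\sim$ generated by

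- $(v,i)\sim(v,j)$ when $(i,j)\in\varepsilon(s(v))$;
- $(v,i)\sim(w,j)$ when $v\xrightarrow{\rho}w$ and $(i,j)\in\rho$.

A chain of generating steps that leaves a node along an edge and returns along it can be replaced by an equality at that node. This follows by induction on its length, using (a), (b) and the fact that $H$ is two-way. So $(v,i)\sim(w,j)$ iff the walk in $H$ that follows the undirected tree path from $v$ to $w$ links $(i,j)$.

Let $\mathfrak A$ have the classes as elements, and let $\hat v$ be the tuple of classes of $(v,1),\dots,(v,k)$. Its facts are the $R(\hat v_{i_1},\dots,\hat v_{i_r})$ with $s(v)\models R(x_{i_1},\dots,x_{i_r})$. Applying (a) and (b) along tree paths shows that $\hat v$ has exactly the atomic type of $s(v)$. By (d), each $\hat v$ is guarded. By (c), every guarded $k$-tuple is some $\hat v$.

The pairs $(\hat v,s(v))$ form a bisimulation between $S(\mathfrak A)$ and $H^\dagger$. If $\hat v\xrightarrow{\rho}\hat w$, the tree path from $v$ to $w$ links all of $\rho$. Conversely, a walk from $s(v)$ that links all of $\rho$ lifts to a path from $v$.

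Therefore $\gamma^\bullet$ fails at a state of $S(\mathfrak A)$. By Step 1 and the soundness of $\mathsf{Park}$, $\mathfrak A\not\models\gamma$. Moreover $S(\mathfrak A)$ has finitely many bisimilarity classes, and bisimilar states are guarded bisimilar tuples. So $\mathfrak A$ is guarded bisimilar to a finite structure, in which $\gamma$ also fails. ∎

## 8 Conclusion

For the two-way mu-calculus, finiteness contributes exactly one kind of law: a program that can be executed has a converse that can be executed, even when it contains nested indefinite repetitions. With Kozen's rules, and an action distinct from its converse, neither the nesting nor the number of atoms in the axioms can be bounded.

Our proof passes through Walukiewicz's theorem and gives no useful bound on proof size. It would be interesting to have a cut-free tableau system with names for finite validity. We also leave open which fragments need only axioms of height one; the alternation-free fragment is a natural candidate.
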